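# Normalization in MDPs with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbasi-Yadkori and Neu model each transition probability of a Markov decision process (MDP) by applying a link function to a linear function of $n$ features of the side information. We ask how much freedom remains when these probabilities must sum to one. For the sigmoid, probit and exponential links, and for any connected feature set, we show that a transition with at least three successors has only finitely many possible slopes.

For the sigmoid link and i.i.d. side information, we deduce that the leading term of the regret due to unknown transitions does not depend on $n$. The number of connected components of the feature set takes its place.

## 1 Introduction

We study the generalized linear model for episodic MDPs with side information of Abbasi-Yadkori and Neu (2014). In this model every successor state has its own parameter vector, and there is no normalizing denominator.

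For example, suppose that a treatment ends in recovery, no change or relapse, and that each outcome follows its own logistic regression on features of the patient. The three probabilities must add up to one for every patient. This is easy to arrange: any finite list of positive outcome laws fits the model if their log-odds are used as features. But once the features are fixed, how many different laws can the model express? Counting parameters suggests a family whose dimension grows with $n$, and existing regret bounds pay for such a family.

In this paper, we show that when the features vary continuously over a connected population, the effects of the side information on the log-odds come from a finite list. Only the intercepts can vary continuously, as they do without side information. The result needs no smoothness, genericity or norm bound. We then give an algorithm that identifies the right member of the list in a pilot phase of fixed length, and afterwards learns one number per transition.

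## 2 Background

A loop-free episodic MDP has a finite action set $\mathcal A$ and a finite state set $\mathcal S$, split into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L$. Transitions lead from each layer to the next. For mean rewards $r\in[0,1]$, a policy $\pi$ and a transition function $P$, let $W(r,\pi,P)$ be the expected total reward of an episode.

Let $\sigma$ be a link function. The sigmoid is $\sigma(y)=1/(1+e^{-y})$, and the probit link is the standard normal distribution function $\Phi$. A *row* with $K$ entries on a set $X\subset\mathbb R^n$ is a linear map $\Theta z=(\theta_1^\top z,\dots,\theta_K^\top z)$ such that
$$\sum_{i=1}^K\sigma(\theta_i^\top z)=1\qquad\text{for all }z\in X.\tag{1}$$
Fix $z_0\in X$. The *intercept* of the row is $\Theta z_0$, and its *slope* is the function $z\mapsto\Theta(z-z_0)$ on $X$.

An *arc* is an analytic map from a neighborhood of $[0,1]$ to $\mathbb R^n$. Meromorphic functions on a compact connected Riemann surface will be called *rational*.

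## 3 The learning problem

In episode $t=1,\dots,T$, the learner sees side information $x_t\in D$ and follows a policy $\pi_t$. For $s\in\mathcal S_l$ and $s'\in\mathcal S_{l+1}$, the transition probabilities are
$$P_x(s'|s,a)=\sigma\big(\varphi(x)^\top\theta_*(s',s,a)\big).$$
The set $D$ and the feature map $\varphi:D\to\mathbb R^n$ are known, and $\theta_*$ is unknown. Each pair $(s,a)$ thus defines a row on $\varphi(D)$. The regret is
$$\mathfrak R_T=\sum_{t=1}^T\Big(\max_\pi W(r_{x_t},\pi,P_{x_t})-W(r_{x_t},\pi_t,P_{x_t})\Big).$$

Our subject is the transitions, so we separate the cost of learning the rewards. Before acting in episode $t$, the learner has a bound $r_t^+$ with $r_{x_t}\le r_t^+\le1$. Let
$$\mathfrak R_T^{\rm rew}=\sum_{t=1}^TW(r_t^+-r_{x_t},\pi_t,P_{x_t}).$$
This term is zero for known rewards. For generalized linear rewards, $r_t^+$ can come from the confidence intervals of Filippi et al. (2010), which involve only the reward features.

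## 4 Algorithm

Let $\sigma$ be the sigmoid, and suppose that all log-odds lie in $[-B,B]$. Split $D$ into parts $D_1,\dots,D_k$ with each $\varphi(D_j)$ connected. An *edge* is a tuple $\nu=(j,s,a,s')$ with $s,s'$ in consecutive layers, and $E$ is the number of edges. Episode $t$ *tests* $\nu$ if $x_t\in D_j$ and $a$ is played in $s$. In that case $y_{t,\nu}\in\{0,1\}$ records whether the next state is $s'$.

Let $\mathcal F_\nu$ consist of the functions $f=b+g\circ\varphi$ on $D_j$ with $|f|\le B$. Here $b\in\mathbb R$, and $g$ is a coordinate of the slope of some row with $|\mathcal S_{l+1}|$ entries on $\varphi(D_j)$. The true log-odds $f^*_\nu$ belong to $\mathcal F_\nu$.

After $T_0$ pilot episodes, we choose $\hat f_\nu\in\mathcal F_\nu$ to minimize $\sum(y_{t,\nu}-\sigma(f(x_t)))^2$ over the pilot tests of $\nu$. From then on we estimate only an additive correction. Put
$$\iota=\ln\frac{12E}{\delta},\qquad\ell(V)=\iota+\ln\frac TV,\qquad\rho(V)=3\sqrt{V\ell(V)}+\ell(V),$$
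and $v_{t,\nu}=\dot\sigma(\hat f_\nu(x_t))$. With sums running over the tests $t'$ of $\nu$ such that $T_0<t'<t$, define
$$V_{t,\nu}=1+\sum_{t'}v_{t',\nu},\qquad M_{t,\nu}(b)=\sum_{t'}\big(y_{t',\nu}-\sigma(\hat f_\nu(x_{t'})+b)\big).$$
The confidence interval for the correction is
$$C_{t,\nu}=\{b\in[-\tfrac12,\tfrac12]:|M_{t,\nu}(b)|\le\rho(V_{t,\nu})\}.\tag{2}$$

> **Algorithm 1.** Input: $T$, $T_0$ and $\delta\in(0,1)$.
>
> For $t\le T_0$, play uniformly random actions. Then compute the functions $\hat f_\nu$.
>
> For each episode $t>T_0$:
> 1. Observe $x_t$, and let $D_j$ be the part containing it.
> 2. Choose $(\pi_t,\hat P_t)$ to maximize $W(r_t^+,\pi,P)$ subject to $P(s'|s,a)\in\sigma(\hat f_\nu(x_t)+C_{t,\nu})$ for all $\nu=(j,s,a,s')$. If no transition function is feasible, choose any policy.
> 3. Follow $\pi_t$ and update the intervals (2).

Step 2 is the usual optimistic dynamic program with interval constraints (Jaksch et al., 2010; Abbasi-Yadkori and Neu, 2014).

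## 5 Analysis

The regret bound uses three assumptions.

**Assumption 1.** The link is the sigmoid, and $|\varphi(x)^\top\theta_*(s',s,a)|\le B$ on $D$ for a known $B$.

**Assumption 2.** The parts $D_1,\dots,D_k$ are measurable, each $\varphi(D_j)$ is connected, and $3\le|\mathcal S_l|\le K$ for $1\le l\le L$.

**Assumption 3.** The $x_t$ are drawn independently from a distribution $\mu$ on $D$.

Our main result needs none of them.

**Theorem 1.** *Let $X\subset\mathbb R^n$ be connected and $K\ge3$. The rows with $K$ entries on $X$ have at most $8^{K^2n}$ different slopes for the sigmoid, and at most $K^{7Kn}$ for $\sigma=\Phi$ or $\sigma=\exp$. For each of these links, some connected $X$ admits at least $(K!)^{\lfloor(n-1)/2\rfloor}$ slopes.*

If no linear function equals a nonzero constant on $X$, the slope determines the intercept. The model then contains only finitely many transition laws.

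**Theorem 2.** *Under Assumptions 1–3, there is a finite $T_*$, independent of $T$ and $\theta_*$, such that Algorithm 1 with $T_0\ge T_*$ satisfies, with probability at least $1-\delta$,*
$$\mathfrak R_T\le C\,L\sqrt{kK|\mathcal S||\mathcal A|\,T}\;\ln\frac{12\,kK|\mathcal S||\mathcal A|}{\delta}+LT_0+\mathfrak R_T^{\rm rew}.$$
*Here $C$ is an absolute constant.*

Apart from the reward term, $n$, $B$ and $\mu$ enter only through $T_*$, which is given in (6). A learner who does not know $T_*$ can take $T_0=\lceil T^{1/3}\rceil$, and the bound then holds for all $T\ge T_*^3$.

Theorem 1 rests on three lemmas. The first replaces an arbitrary connected set by analytic arcs.

**Lemma 1.** *Let $\sigma$ be real analytic and $X$ connected. There are arcs $\zeta_1,\dots,\zeta_q$, with $\zeta_1(0)=z_0$ and $\zeta_{j+1}(0)=\zeta_j(1)$, whose affine hull contains $X$ and along which every row on $X$ satisfies (1).*

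*Proof.* Let $Z\supset X$ be the set of points where all rows on $X$ satisfy (1). The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967). So $Z$ is locally defined by finitely many equations, and is a closed analytic set. By the uniformization theorem (Bierstone and Milman, 1988, Theorem 0.1), $Z$ is the image of a real analytic manifold under a proper analytic map.

Call two points of $Z$ equivalent if a finite chain of arcs in $Z$ joins them. Suppose $z_m\to z$ in $Z$. By properness, preimages of a subsequence converge to a preimage of $z$. Segments in a chart then give arcs from $z$ to infinitely many $z_m$. Hence the equivalence classes are open in $Z$, and $X$ lies in one class. Take a chain that starts at $z_0$ and visits finitely many points affinely spanning $X$. ∎

The second lemma is classical differential algebra in the style of Liouville and Ostrowski. Let $\Gamma$ be a compact connected Riemann surface. Let $\mathcal R$ be the ring of finite sums $\sum c_je^{h_j}$ with $c_j,h_j$ rational on $\Gamma$.

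**Lemma 2.** *(a) Suppose $\sum c_je^{h_j}=0$, and group together the terms whose exponents differ by a constant. Then each group sums to zero.*

*(b) Let the $h_j$ be nonconstant rational functions with $h_i\ne\pm h_j$ for $i\ne j$. If $\beta_j\in\mathcal R$ and $\sum\beta_j\Phi(h_j)\in\mathcal R$, then all $\beta_j$ vanish.*

*Proof.* We differentiate with respect to a fixed nonconstant rational function. This preserves $\mathcal R$.

(a) Merge each group into one term, and take a shortest relation with nonzero terms. Divide by its last term and differentiate. Each remaining exponent $h_j$ is nonconstant, so $dh_j$ has a pole of order at least two. Since $dc_j/c_j$ has only simple poles, $dc_j+c_j\,dh_j\ne0$. We obtain a shorter relation with nonzero terms, a contradiction.

(b) Expand the $\beta_j$ into terms $ce^h$, and take a nontrivial relation with the fewest such terms. Divide so that one term is $1$, and differentiate. This gives $\sum\beta_j'\Phi(h_j)\in\mathcal R$ with fewer terms. So all $\beta_j$ are constants, and we may assume $\beta_1\ne0$.

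Differentiate the relation and apply (a) to the group of $e^{-h_1^2/2}$. With $J=\{j:h_j^2-h_1^2\text{ is constant}\}$, we get
$$\sum_{j\in J}\lambda_j\,dh_j=dR-Rh_1\,dh_1$$
for a rational $R$ and constants $\lambda_j$ with $\lambda_1\ne0$.

Where $h_1$ is finite, the left side is holomorphic, so $R$ has no pole. At a pole of $h_1$ of order $m$, the left side has a pole of order at most $m+1$, while $h_1dh_1$ has one of order $2m+1$. So $R$ vanishes there. Thus $R$ is holomorphic and has a zero, which gives $R=0$.

Since $h_jdh_j=h_1dh_1$, it follows that $\sum_J\lambda_j/h_j=0$. At a zero of $h_1$, only the first term has a pole, because the constants $h_j^2-h_1^2$ are nonzero for $j\ne1$. This is a contradiction. ∎

The third lemma adapts the Wronskian counting method of Bombieri et al. (2001) and Evertse and Zannier (2004). Let $\Xi$ be a complex affine space of dimension $d\ge1$, and let
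$$F_j(\xi,u)=A_j(\xi,u)\,e^{H_j(\xi,u)},\qquad j=1,\dots,M.$$
Here $A_j$ and $H_j$ are polynomials in $\xi\in\Xi$ of degrees at most one and two, respectively. Their coefficients are analytic in $u$ near $[0,1]$, and $H_j(\xi,0)=0$.

Call a nontrivial relation $\sum c_j^0F_j(\xi_0,\cdot)=0$ *movable* if it extends to an identity
$$\sum_jc_j(\tau)F_j(\xi(\tau),u)=0.\tag{3}$$
We require that $c_j$ and $\xi$ be rational on some $\Gamma$, that $\xi$ be nonconstant, and that $c_j(\tau_0)=c_j^0$ and $\xi(\tau_0)=\xi_0$ at some $\tau_0\in\Gamma$.

**Lemma 3.** *At most $M^{3d}$ points $\xi_0$ carry a nontrivial relation that is not movable.*

*Proof.* For $0\le r<M$, let $Y_r$ be the set of $\xi$ for which the $F_j(\xi,\cdot)$ span a space of dimension at most $r$. It is defined by the vanishing, for all $u$, of all Wronskians of $r+1$ of these functions.

The $i$th derivative of $F_j$ is $e^{H_j}$ times a polynomial in $\xi$ of degree at most $2i+1$. So $Y_r$ is defined by polynomials of degree at most $(r+1)^2\le M^2$. By Bézout's inequality, it has at most $M^{2d}$ isolated points. All the $Y_r$ together have at most $M^{3d}$.

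Let $\xi_0$ be any other point carrying a relation $c^0$, and let $r$ be the dimension of the span at $\xi_0$. An irreducible algebraic curve in $Y_r$ passes through $\xi_0$. Let $\Gamma$ be its smooth projective model.

Choose a basis $(F_i)_{i\in J}$ of the span at $\xi_0$, and $r$ Taylor coefficients at $u=0$ on which this basis has an invertible matrix. These coefficients are polynomials in $\xi$. Along the curve, Cramer's rule therefore gives $F_j=\sum_{i\in J}\alpha_{ji}F_i$, with $\alpha_{ji}$ rational and finite at $\tau_0$.

Set $c_j=c_j^0$ for $j\notin J$, and $c_i=-\sum_{j\notin J}c_j^0\alpha_{ji}$ for $i\in J$. Then (3) holds, and independence of the basis gives $c_i(\tau_0)=c_i^0$. ∎

We can now count the slopes. The point is that positivity of probabilities prevents the relevant relations from moving.

*Proof of Theorem 1.* Take the arcs of Lemma 1 and write $\bar\zeta_j=\zeta_j-\zeta_j(0)$. Let $U_j$ be the span of the values of $\bar\zeta_1,\dots,\bar\zeta_j$, with $U_0=\{0\}$. Put $d_j=\dim U_j-\dim U_{j-1}$. The restriction of a row to $U_q$ determines its slope, and $\sum d_j\le n$.

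It therefore suffices to fix the restriction to $U_{j-1}$ and bound the number of extensions to $U_j$ that come from rows. We need the bound $8^{K^2d_j}$ for the sigmoid and $K^{7Kd_j}$ for the other links, and we may assume $d_j\ge1$. All linear extensions $\xi:U_j\to\mathbb C^K$ form a complex affine space of dimension $Kd_j$. Each is determined by the function $u\mapsto\xi\bar\zeta_j(u)$.

*Sigmoid and exponential links.* For the sigmoid, multiplying $\sum\sigma(y_i)=1$ by $\prod(1+e^{y_i})$ gives
$$\sum_{I\subset\{1,\dots,K\},\ |I|\ge2}(|I|-1)\exp\Big(\sum_{i\in I}y_i\Big)=1.$$
Since $K\ge3$, the indicator vectors of these sets span $\mathbb R^K$. For either link, a row thus yields a relation
$$\sum_ac_a^0\exp\big(a^\top\xi_0\bar\zeta_j(u)\big)-1=0,\qquad c_a^0>0,\tag{4}$$
where $a$ runs over a fixed spanning set of $\mathbb R^K$. The relation has $M\le2^K$ terms for the sigmoid, and $M=K+1$ for the exponential.

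Suppose (4) is movable. Fix $u$ and apply Lemma 2(a) to (3). A group that does not contain the last term has a positive sum at $\tau_0$, so there is no such group. Every $a^\top\xi(\tau)\bar\zeta_j(u)$ is therefore constant in $\tau$. This holds for all $a$ and $u$, so $\xi$ is constant, a contradiction. By Lemma 3 there are at most $M^{3Kd_j}$ extensions, which is enough.

*Probit link.* Fix the set $I$ of entries that are nonconstant on $\zeta_j$. The extensions of the other entries are then determined, and we may assume $I\ne\emptyset$. For $i\in I$, write $f_i(u)=b_i+\xi_i\bar\zeta_j(u)$, and treat both $b_i$ and $\xi_i$ as unknowns. This space has dimension at most $2Kd_j$. Differentiating (1) along the arc gives a relation among
$$F_i=\dot f_i\exp\big(-(f_i^2-b_i^2)/2\big),\qquad i\in I,$$
with coefficients $c_i^0=e^{-b_i^2/2}$.

Suppose this relation is movable. Integrating (3) in $u$ gives
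$$\sum_{i\in I}\beta_i(\tau)\big[\Phi(f_i(\tau,u))-\Phi(b_i(\tau))\big]=0,\tag{5}$$
where $\beta_i=c_ie^{b_i^2/2}\in\mathcal R$ and $\beta_i(\tau_0)=1$.

Some $f_i$, say $f_1$, depends on $\tau$. For all but finitely many $u\in[0,1]$, the function $h=f_1(\cdot,u)$ is nonconstant and $h(\tau_0)\ne\pm b_i(\tau_0)$ for all $i$. Fix such a $u$. Using $\Phi(-y)=1-\Phi(y)$, collect the terms of (5) whose arguments agree up to sign. By Lemma 2(b), the coefficient of $\Phi(h)$ vanishes:
$$\sum_{i:\,f_i(\cdot,u)=h}\beta_i=\sum_{i:\,f_i(\cdot,u)=-h}\beta_i.$$
The left side is positive at $\tau_0$, so some $f_i(\cdot,u)$ equals $-h$. Two entries of the original row then sum to one at $\zeta_j(u)$. This is impossible, since a third entry is positive.

Applying Lemma 3 for each $I$, there are at most $2^KK^{6Kd_j}\le K^{7Kd_j}$ extensions.

*Lower bound.* Let $b=\sigma^{-1}(1/K)$ and $m=\lfloor(n-1)/2\rfloor$, and assume $m\ge1$. The equation $\sum_{i=1}^K\sigma(b+\chi(u)+iu)=1$ defines a smooth function $\chi$ with $\chi(0)=0$. In terms of basis vectors $\mathbf e_0,\dots,\mathbf e_{n-1}$, let
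$$X=\bigcup_{j=1}^m\{\mathbf e_0+\chi(u)\mathbf e_{2j-1}+u\,\mathbf e_{2j}:|u|\le1\}.$$
This set is connected. For any permutations $\omega_1,\dots,\omega_m$ of $\{1,\dots,K\}$, the vectors $\theta_i=b\mathbf e_0+\sum_j(\mathbf e_{2j-1}+\omega_j(i)\mathbf e_{2j})$ form a row. Different choices give different slopes. ∎

We turn to the regret. Permuting the entries of a row gives a row, so by Theorem 1 each $\mathcal F_\nu$ involves at most $8^{K^2n}$ functions $g$. Hence there is a $\gamma>0$ with the following property, for every edge $\nu$ and all $f,f'\in\mathcal F_\nu$:
$$\int_{D_j}(f-f')^2d\mu<\gamma\quad\Longrightarrow\quad f-f'\text{ equals a constant in }[-\tfrac12,\tfrac12]\text{ almost everywhere on }D_j.$$
Indeed, when $\mu(D_j)>0$, the conditional variance of $f-f'$ on $D_j$ takes only finitely many values. It suffices that $\gamma/\mu(D_j)$ be smaller than $1/4$ and than all the positive ones. Define
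$$\eta=\frac{\dot\sigma(B)^3\gamma}{|\mathcal A|},\qquad T_*=\frac8{\eta^2}\Big(K^2n\ln8+\ln\frac{6E(8B/\eta+2)}\delta\Big).\tag{6}$$

**Lemma 4.** *Let $T_0\ge T_*$. With probability at least $1-\delta/3$, every edge has a constant $b^*_\nu\in[-\frac12,\frac12]$ such that $f^*_\nu=\hat f_\nu+b_\nu^*$ almost everywhere on $D_j$.*

*Proof.* Given $x\in D_j$, a pilot episode tests $\nu$ with probability at least $\sigma(-B)/|\mathcal A|\ge\dot\sigma(B)/|\mathcal A|$. Consider the loss $\mathbb I\{\nu\text{ is tested}\}(y-\sigma(f(x)))^2$, which lies in $[0,1]$. Its mean exceeds that of $f^*_\nu$ by at least $(\eta/\gamma)\int_{D_j}(f-f_\nu^*)^2d\mu$.

The loss is $\frac12$-Lipschitz in the intercept $b\in[-B,B]$. Take a grid of intercepts with spacing at most $\eta/4$ and at most $8B/\eta+2$ points. Apply Hoeffding's inequality with a union bound over edges, functions $g$ and grid points. With probability at least $1-\delta/3$, all these empirical losses are within $\eta/4$ of their means.

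The deviation is then at most $3\eta/8$ on all of $\mathcal F_\nu$. So the excess mean loss of $\hat f_\nu$ is below $\eta$, and the property of $\gamma$ applies. ∎

From now on we condition on a pilot phase for which this conclusion holds. Let $\epsilon(V)=\min\{1,\sqrt{\ell(V)/V}\}$, which is nonincreasing on $(0,T]$. Since $|\ddot\sigma|\le\dot\sigma$, shifting the argument of $\dot\sigma$ by at most $\frac12$ changes its value by a factor of at most $\sqrt e$. In particular,
$$v_{t,\nu}\le2P_{x_t}(s'|s,a).\tag{7}$$

**Lemma 5.** *With probability at least $1-\delta/3$, we have $b_\nu^*\in C_{t,\nu}$ for all $\nu$ and all $t>T_0$. On this event, for $x_t\in D_j$ and $\nu=(j,s,a,s')$,*
$$|\hat P_t(s'|s,a)-P_{x_t}(s'|s,a)|\le25\,v_{t,\nu}\,\epsilon(V_{t,\nu}).$$

*Proof.* The martingale $M_{t,\nu}(b^*_\nu)$ has increments bounded by one and predictable variance at most $2V_{t,\nu}$, where $V_{t,\nu}\le T$. By Freedman's (1975) inequality, the probability that its modulus ever exceeds $\sqrt{2\Sigma\lambda}+\lambda$ while its predictable variance is at most $\Sigma$ is at most $2e^{-\lambda}$.

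Use this with $\Sigma_i=2^{1-i}T$ and $\lambda_i=\iota+i\ln2$ for all $i\ge0$. The total failure probability is at most $4Ee^{-\iota}=\delta/3$. If $2^{-i-1}T<V\le2^{-i}T$, then $2V\le\Sigma_i\le4V$ and $\lambda_i\le\ell(V)$. This proves the first claim.

For $b\in C_{t,\nu}$ and $V=V_{t,\nu}$, the mean value theorem gives $|b-b^*_\nu|(V-1)\le2\sqrt e\,\rho(V)$. Also $|b-b_\nu^*|\le1$, and $\rho(V)\le4\sqrt{V\ell(V)}$ when $\ell(V)\le V$. Together these give $|b-b_\nu^*|\le15\epsilon(V)$. Multiplying by $\sqrt e\,v_{t,\nu}$ proves the second claim. ∎

*Proof of Theorem 2.* Since $E\le kK|\mathcal S||\mathcal A|$, it suffices to obtain the leading term $O(\iota L\sqrt{ET})$. If $T<16E\iota^2$, this follows from $\mathfrak R_T\le LT$. Otherwise, $\alpha=\iota\sqrt{E/T}/L$ is at most $1/(4L)$.

Fix an episode $t>T_0$ in which the intervals are valid, and write $P=P_{x_t}$. Let $w:\mathcal S\to[0,L]$ be the value function of $\pi_t$ under $(r_t^+,\hat P_t)$. Let $\mathbb E_t$ denote expectation over the episode's trajectory, given the past and $x_t$.

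By optimism and the Bellman equation, the regret of the episode is at most its contribution to $\mathfrak R_T^{\rm rew}$ plus
$$\Delta_t=\mathbb E_t\sum_{l=0}^{L-1}\big|(\hat P_t-P)w\,(s_l,a_l)\big|.$$

We use a total variance argument, as in Azar et al. (2017). Since $w$ vanishes on $\mathcal S_L$ and $w(s_l)=(r_t^++\hat P_tw)(s_l,a_l)$,
$$\mathbb E_t\sum_l\operatorname{Var}_{P(\cdot|s_l,a_l)}(w)\le\mathbb E_t\sum_l\big(w(s_l)^2-(Pw)(s_l,a_l)^2\big)\le2L^2+2L\Delta_t.\tag{8}$$

For a successor $s'$ of $(s,a)$, write $p=P(s'|s,a)$ and $\kappa=|w(s')-Pw(s,a)|\le L$. Both transition functions are normalized, so Lemma 5 gives $|(\hat P_t-P)w(s,a)|\le\sum_{s'}25v\epsilon(V)\kappa$. By (7) and the inequality of arithmetic and geometric means,
$$25v\epsilon(V)\kappa\le\alpha p\kappa^2+vG(V),\qquad G(V)=\min\{25L\epsilon(V),\,313\epsilon(V)^2/\alpha\}.$$

Let $Z_t$ be the sum of $v_{t,\nu}G(V_{t,\nu})$ over the edges tested in episode $t$. Then (8) gives $\Delta_t\le\alpha(2L^2+2L\Delta_t)+\mathbb E_tZ_t$, and hence
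$$\Delta_t\le4\alpha L^2+2\mathbb E_tZ_t.\tag{9}$$

By (7), $0\le Z_t\le50L^2$. For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/3$,
$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+100L^2\iota.\tag{10}$$

Finally, $G$ is nonincreasing and $v_{t,\nu}\le1$, so each edge contributes at most $\int_0^TG$ to $\sum_tZ_t$. Split this integral at $T/E$. We have $\int_0^a\sqrt{\ell(V)/V}\,dV\le2\sqrt{a(\ell(a)+2)}$ by Jensen's inequality, and $\ell(T/E)+2\le2\iota$. Therefore
$$\sum_tZ_t\le E\Big(50L\sqrt{2\iota T/E}+626\,\iota^2/\alpha\Big)=O(\iota L\sqrt{ET}).$$
Combine this with (9) and (10), using $L\le E\le T$. The pilot phase adds at most $LT_0$. ∎

Suppose that the features drawn from $\mu$ on each $D_j$ are not concentrated on a proper affine subspace of the affine hull of $\varphi(D_j)$, and that $\mu(D_j)>0$. Then the identity of Lemma 4 holds everywhere, and the side information after the pilot phase may be adversarial.

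## 6 Other links and lower bounds

For a general analytic link, a large family of slopes requires a polynomial solution of (1). A *polynomial curve* for $\sigma$ is a nonconstant polynomial map $Q:\mathbb C\to\mathbb C^K$ with $Q(0)$ real and $\sum_i\sigma(Q_i(u))=1$ near $u=0$.

**Theorem 3.** *Let $\sigma$ be real analytic.*

*(a) If $\sigma$ has no polynomial curve, then on every connected $X$, each intercept occurs with only finitely many slopes.*

*(b) If $\sigma$ has a polynomial curve of degree $m$ with real coefficients, then for the features $(1,x,\dots,x^{n-1})$ on $[0,1]$, one intercept occurs with a family of slopes of dimension $\lfloor(n-1)/m\rfloor$.*

In case (a), the transition probabilities of one patient determine those of all patients, up to finitely many choices. The proof uses a rescaling modeled on Brody (1978). The conclusion resembles Urata's (1981) finiteness theorem for pointed maps into hyperbolic spaces.

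*Proof.* (a) By induction along the arcs of Lemma 1, it suffices to show that the value $b=\Theta\zeta(0)$ leaves finitely many possibilities for $\Theta\zeta(\cdot)$. The coordinates of $\zeta-\zeta(0)$ span a space with a basis $\phi_j(u)=u^{o_j}(1+O(u))$, where $1\le o_1<\dots<o_r$. Let $Y$ be the set of $(a_1,\dots,a_r)\in(\mathbb C^K)^r$ such that
$$\sum_i\sigma\Big(b_i+\sum_ja_{ji}\phi_j(u)\Big)=1$$
as a power series in $u$. Each Taylor coefficient is a polynomial in $a$, so $Y$ is a complex affine algebraic set.

If $Y$ is infinite, it is unbounded. Take a sequence in $Y$ along which $R=\max_j\|a_j\|^{1/o_j}\to\infty$. Passing to a subsequence, $a_j/R^{o_j}\to\alpha_j$, and the $\alpha_j$ are not all zero. Substitute $u/R$ for $u$ and take limits coefficient by coefficient. Then $b+\sum_j\alpha_ju^{o_j}$ is a polynomial curve, a contradiction.

(b) By analyticity, the identity for $Q$ holds on all of $\mathbb R$. So $Q(u(x))$ is a row for every real polynomial $u$ of degree at most $(n-1)/m$ with $u(0)=0$. The map $u\mapsto Q\circ u$ is finite-to-one. ∎

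The complementary log-log link $1-\exp(-e^y)$ falls under (a). A polynomial curve would give $\sum_i\exp(-e^{Q_i})=K-1$. Exponentials of entire functions with pairwise nonconstant differences are linearly independent (Borel's theorem; see Narasimhan, 1971). Positivity at $u=0$ then forces every $e^{Q_i}$ to be constant.

The Cauchy link $\frac12+\frac1\pi\arctan y$ falls under (b), because
$$\sigma(-u)+\sigma(u-1)+\sigma(u-1-u^2)=1.\tag{11}$$
The three terms are the angles, divided by $\pi$, of the triangle with vertices $(0,0)$, $(1,0)$ and $(u,1)$.

The next result shows that the dimension returns to the leading term when the main hypotheses of Theorem 2 are relaxed. Case (i) also shows that the factor $\sqrt k$ is necessary.

**Proposition 1.** *Let $n\ge3$. In each of the following cases there is a problem with $L=|\mathcal A|=2$, known rewards and bounded linear predictors on which, for all large $T$, every algorithm has regret $\Omega(\sqrt{nT})$ with constant probability for some $\theta_*$.*

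*(i) The sigmoid, three successors, and $k=n$ components.*

*(ii) The sigmoid, two successors, and a connected feature set.*

*(iii) The Cauchy link, three successors, and a connected feature set.*

*(iv) The sigmoid, three successors, a connected feature set, and $\mu$ depending on $T$.*

*Proof.* In each case we find $m\ge n/4$ points $x^1,\dots,x^m$ and a fixed positive distribution $p^0$ with the following property for small $\varepsilon>0$. There are distributions $p^\pm=p^0+O(\varepsilon)$ with $\pm(p_1^\pm-p_1^0)\ge\varepsilon$, and for every $\omega\in\{\pm\}^m$ some row equals $p^{\omega_j}$ at each $x^j$.

For (i), use the standard basis vectors as features. For (ii), use monomial features and the rows $(u(x),-u(x))$, where the polynomial $u$ interpolates values of order $\pm\varepsilon$ at $n$ fixed points. For (iii), substitute an interpolating polynomial at $\lceil n/2\rceil$ points into (11). For (iv), use the set $X$ from the proof of Theorem 1, with the point $u=5\varepsilon$ on each branch and the permutations $(1,2,3)$ and $(3,2,1)$. There $\chi'(0)=-2$, so the first entry is $\frac13\mp\frac29u+O(u^2)$.

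Let $\mu$ be uniform on the $x^j$. At $s_0$, one action has the constant row $p^0$, and the other has the row indexed by $\omega$. The first state of $\mathcal S_1$ pays $3/4$ and all other states pay $1/4$. The remaining transitions are uniform.

Take $\varepsilon=c\sqrt{m/T}$ with a small constant $c$. Flipping $\omega_j$ changes the law of the history by Kullback–Leibler divergence $O(\varepsilon^2T/m)\le\frac12$. By Pinsker's inequality, for uniform $\omega$ the learner errs at $s_0$ with probability at least $1/4$ in every episode. Each error costs at least $\varepsilon/2$, so the expected regret is at least $\varepsilon T/8$ for some $\omega$. The regret is always $O(\varepsilon T)$, which gives the statement in probability. ∎

## 7 Conclusions

We showed that normalization leaves only finitely many slopes in the entrywise model, for the sigmoid, probit and exponential links. For the sigmoid, we used this to remove $n$ from the leading term of the regret. We now compare these results with earlier ones.

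First, Abbasi-Yadkori and Neu (2014) state the bound $\widetilde O(L|\mathcal S|^2|\mathcal A|(n+m)\sqrt T)$ for arbitrary side information, where $m$ is the number of reward features. Modi and Tewari (2020) observe that this model does not enforce normalization, and replace it with a jointly normalized one. Their upper bounds are linear in $n$, and their lower bounds for the linear and multinomial logit models grow as $\sqrt n$. Theorem 2 shows that the entrywise model behaves differently once its rows are required to be distributions.

For i.i.d. side information and a finite transition class $\mathcal P$, Levy et al. (2026) bound the transition part of the regret by $\widetilde O(L\sqrt{|\mathcal S||\mathcal A|T\log|\mathcal P|})$. They also show that this is optimal over general classes. By the lower bound in Theorem 1, $\log|\mathcal P|$ can be linear in $n$ for any fine cover of our model, so their result does not give Theorem 2. For bounded $k$ and $K$, our leading term matches the minimax rate $L\sqrt{|\mathcal S||\mathcal A|T}$ without side information (Domingues et al., 2021), up to a logarithm that does not involve $T$.

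Equation (1) also arises outside reinforcement learning. Identities among sigmoidal units on a full Euclidean domain are studied in work on network identifiability (Vlačić and Bölcskei, 2020). For the exponential link, Andreas et al. (2015) describe the inputs on which a given parameter is self-normalized. Theorem 1 treats the reverse question, for every connected set of inputs.

The closest mathematical result is that of Evertse and Zannier (2004). They count the nondegenerate solutions, up to constant factors, of a linear equation in a multiplicative group of functions that has finite rank modulo constants. Our exponents range over a real vector space, which gives a group of infinite rank, and the probit equation has no such group structure.

Theorem 2 has two limitations. The pilot length depends on the gap $\gamma$, and Proposition 1(iv) shows that for large $n$ it cannot be bounded uniformly in $\mu$. We also give no efficient method for computing the list of slopes. Besides finding such a method, it would be interesting to decide whether the sigmoid admits only $K^{O(Kn)}$ slopes, as the other two links do, and whether the factor $\sqrt K$ in Theorem 2 can be removed.
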